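\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,booktabs,hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\St}{\mathcal S}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{What must be known to cluster piecewise stationary processes online}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online clustering of time series that switch infinitely often among finitely many stationary ergodic distributions. Two series belong together when they use the same set of distributions, but a distribution may stay out of sight for an arbitrarily long time. Khaleghi and Ryabko solved the offline problem and asked what can be achieved online. We show that their theorem does not carry over: knowing the number of clusters is no longer enough, even if all segments have linear length. It becomes enough if one also knows how many distributions each series uses. This positive result depends on stationarity itself, and is false for processes that are only assumed to have convergent frequencies. These statements follow from an exact characterization of the questions about the sets of distributions that can be answered consistently, under any prior knowledge of the sizes and overlaps of these sets. The only obstructions are homomorphisms of set systems. Stationarity restricts them to the locally injective ones, and a known bound on the delays restricts them to the locally surjective ones.
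\end{abstract}

\section{Introduction}
A long time series often moves between several kinds of behaviour, which we call regimes. It is then natural to regard two series as similar when they have the same regimes, whatever the order and duration of the visits. Khaleghi and Ryabko \cite{KR19} formalized this by identifying a piecewise stationary process with the \emph{bag} of stationary ergodic distributions that generate its segments. They proved that samples can be consistently clustered by their bags, given the number $m$ of clusters and a lower bound on the relative length of the segments. No independence or mixing is needed.

Their setting is offline: the number of change points is fixed, and every segment takes up a fixed share of the sample. For series without change points, the offline result of \cite{Ryabko10} has an online counterpart \cite{KRMP16}, in which the samples grow and new ones arrive. Whether this is so for piecewise stationary series is left open in the conclusion of \cite{KR19}, where the difficulty is also identified. There are now infinitely many change points, and two series with the same bag can look different because one of them has not shown all of its regimes.

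Waiting for the missing regimes does not obviously help. Suppose that a series displayed some behaviour long ago and has not displayed it since. It may be a regime that will return, or it may be noise, since frequencies can converge arbitrarily slowly. Even knowing that the series has exactly three regimes seems of little use. The recent data may suggest three regimes, two of which are very close, and it is impossible to test whether two samples have the same stationary ergodic distribution \cite{Ryabko10d}.

Our \emph{main result} determines which inferences are possible. We allow any prior knowledge about the sizes and overlaps of the bags, and any question about them. A consistent algorithm exists if and only if the answer is preserved by certain maps between systems of bags. Which maps count depends on whether the regimes are stationary or only have convergent frequencies, and on whether a bound on their return times is known. For clustering, this has three consequences.
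\begin{itemize}
\item Without a bound on the return times, clustering with known $m$ is impossible. With any known bound it is possible.
\item For stationary regimes, the sizes of the bags can replace the bound on the return times. The segments need not have linear length: any known sublinear bound on the number of change points suffices.
\item This replacement fails if the regimes only have convergent frequencies.
\end{itemize}
The last point distinguishes the online problem from the offline one. The results of \cite{KR19}, like most of the positive results in \cite{Ryabko19}, use stationarity only through the convergence of frequencies. Our algorithm uses more. Although the averages of a stationary process obey no universal rate of convergence, they obey universal bounds on how many times they fluctuate. A single regime can therefore pass for two during an arbitrarily long time, but not through arbitrarily many alternations.

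The closest earlier results are those of \cite{KR19,KRMP16}. A known number of distributions is used in \cite{KR14} to count change points offline. Topological criteria for testing appear in \cite{DP94} for independent data and in \cite{Ryabko09,Ryabko19} for stationary ergodic data, and \cite{Yao26} gives a recent impossibility result for the latter. Recent work on change points treats Markov segments \cite{BLM26} and distribution-free confidence bounds \cite{HR26}. We know of no earlier consistency theorem or lower bound for the online problem posed in \cite{KR19}. Our tools are classical. The positive part uses Bishop's upcrossing inequality \cite{Bishop68} and a square-function estimate of the kind studied in \cite{JOR96}. The negative part uses Baire category \cite{Part61} and diagonalization in the style of \cite{Gold67}.

\section{Preliminaries}
We write $u..v$ for $\{u,\dots,v\}$. A process distribution is a probability measure on $\R^\N$. Let $f_1,f_2,\dots$ list the indicators of the sets in the countable algebra generated by the events $\{x_t\le r\}$, $t\in\N$, $r\in\mathbb Q$. Allowing repetitions, we arrange that $f_q$ depends only on $x_1,\dots,x_q$. A distribution $\mu$ is determined by the vector
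\[
v(\mu):=(\E_\mu f_q)_{q\in\N}\in[0,1]^\N .
\]
For a vector $z$ with at least $p$ coordinates let $\|z\|_p:=\max_{q\le p}|z_q|$. For a sequence $\x$, the vector of frequencies in the window of length $\ell$ starting at $t$ is
\[
A_\ell(\x,t):=\Big(\frac1\ell\sum_{u=0}^{\ell-1}f_q(x_{t+u},x_{t+u+1},\dots)\Big)_{q\in\N}.
\]
Its first $p$ coordinates depend only on $x_t,\dots,x_{t+\ell+p-2}$, and
\begin{equation}\label{eq:shift}
\|A_\ell(\x,t)-A_\ell(\x,t')\|_p\le |t-t'|/\ell .
\end{equation}

\begin{definition}[Stationary and convergent rows]
Let $\mu$ be stationary ergodic. A random sequence $\x$ is a \emph{stationary row} for $\mu$ if its distribution is $\mu$. It is a \emph{convergent row} for $\mu$ if, almost surely, $A_n(\x,1)\to v(\mu)$ in every coordinate.
\end{definition}
By the ergodic theorem, stationary rows are convergent. So are the processes that are asymptotically mean stationary in the sense of \cite{Ryabko19} and have limiting frequencies $\mu$. We use the following known results.

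\begin{proposition}[Maximal ergodic inequality; Bishop \cite{Bishop68}]\label{prop:ineq}
Let $\xi_1,\xi_2,\dots$ be a stationary sequence with values in $[0,1]$, and let $\bar\xi_n:=n^{-1}\sum_{t\le n}\xi_t$. For $\beta>0$ we have $\Pr(\sup_n\bar\xi_n>\beta)\le\E\xi_1/\beta$. For $0\le\alpha<\beta$, the expected number of upcrossings of $[\alpha,\beta]$ by $(\bar\xi_n)_{n\in\N}$ is at most $1/(\beta-\alpha)$.
\end{proposition}

\begin{proposition}[Parthasarathy \cite{Part61}]\label{prop:baire}
In the compact convex metrizable space $\St$ of stationary distributions on $\{0,1\}^\N$, with the weak topology, the ergodic distributions form a dense $G_\delta$ set.
\end{proposition}
Call $\nu\in\St$ \emph{positive Markov} if it is Markov of some finite order and gives every word positive probability. Such distributions are ergodic. They are also dense in $\St$: mix any $\mu\in\St$ with a small multiple of the fair-coin distribution, and take the Markov chain with the same marginal on a long block. Since $\St$ has no isolated points, every non-empty open set contains infinitely many of them.

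\section{Problem formulation}
\paragraph{Streams.}
Fix $N\in\N$. A \emph{configuration} is a tuple $C=(B_1,\dots,B_N)$ of non-empty finite subsets of $\N$, called bags. Its set of labels is $V(C):=\bigcup_iB_i$. An \emph{instance} with configuration $C$ consists of the following.
\begin{itemize}
\item Distinct stationary ergodic distributions $\mu_a$, $a\in V(C)$.
\item For every $i\in1..N$ and $a\in B_i$, a row $\x^{i,a}$ for $\mu_a$. The joint distribution of the rows is arbitrary.
\item For every $i$, a \emph{schedule} $s_i:\N\to B_i$ and a \emph{clock} $\tau_i:\N\to\N$. We require that $\tau_i(t)\le t$, that $t\mapsto(s_i(t),\tau_i(t))$ be injective, and that $\tau_i(t+1)=\tau_i(t)+1$ whenever $s_i(t+1)=s_i(t)$.
\end{itemize}
Only the \emph{streams} $\y^1,\dots,\y^N$ are observed, where
\[
y^i_t:=x^{i,s_i(t)}_{\tau_i(t)} .
\]
With $\tau_i(t)=t$, a row keeps running while it is not observed. With $\tau_i(t)=|\{u\le t:s_i(u)=s_i(t)\}|$, it resumes where it stopped.

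\paragraph{Change points and delays.}
Fix $\lambda\in(0,1)$ and functions $h,D:\N\to\N$ such that
\[
h(n)/n\to0,\qquad h(n)/\log n\to\infty,\qquad D(n)/n\to\infty .
\]
Let $\kappa_i(n):=|\{t<n:s_i(t)\ne s_i(t+1)\}|$ be the number of change points up to time $n$. Let $\pi_{i,a}(n):=n^{-1}|\{t\le n:s_i(t)=a\}|$ be the share of regime $a$. We always assume that, for all $i$ and $a\in B_i$,
\begin{align}
&\kappa_i(n)\le h(n)\quad\text{for all large }n,\label{eq:S}\\
&\pi_{i,a}(n)\ge\lambda\quad\text{for infinitely many }n.\label{eq:R}
\end{align}
We say that the \emph{delays are bounded} if, in addition,
\begin{equation}\label{eq:D}
\max_{n'\in n..D(n)}\pi_{i,a}(n')\ge\lambda\quad\text{for all large }n.
\end{equation}
The direct online analogue of the assumption of \cite{KR19} is that every regime recurs and that a segment ending at time $n$ has length at least $\lambda n$. This implies \eqref{eq:S} and \eqref{eq:R}, but these conditions also allow much shorter segments.

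We consider four \emph{models}. The rows are either required to be stationary or only required to be convergent, and condition \eqref{eq:D} is either imposed (bounded delays) or not (arbitrary delays). An algorithm may depend on the model and on $\lambda,h,D$.

\paragraph{Clustering and other tasks.}
A \emph{task} is a pair $(\HH,g)$. Here $\HH$ is a set of configurations, which expresses what is known in advance, and $g$ is a function on $\HH$, which is the quantity sought.

\begin{definition}[Ground-truth clustering]
The ground-truth clustering $\G(C)$ is the partition of $1..N$ in which $i$ and $i'$ are together if and only if $B_i=B_{i'}$.
\end{definition}
For example, clustering with known $m$ is the task with $\HH=\{C:|\G(C)|=m\}$ and $g=\G$.

\begin{definition}[Consistency]
At time $n$, an algorithm outputs a measurable function of the first $n$ symbols of the $N$ streams. It is \emph{strongly consistent} for $(\HH,g)$ if, on every instance of the model with configuration $C\in\HH$, its output almost surely equals $g(C)$ for all large $n$. It is \emph{weakly consistent} if, on every such instance, the probability that it outputs $g(C)$ tends to $1$.
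\end{definition}

\section{Main Results}
We first define the maps that describe how one configuration can be mistaken for another. We then give an algorithm whose estimates are eventually correct up to such a map, and show that nothing more can be achieved. The proofs are in Section~\ref{sec:proofs}.

\begin{definition}[Admissible maps]\label{def:adm}
Let $C'=(B'_1,\dots,B'_N)$ and $C=(B_1,\dots,B_N)$ be configurations. An \emph{admissible map} from $C'$ to $C$ is a function $\varphi:V(C')\to V(C)$ such that, for every $i$, $\varphi(B_i')\subseteq B_i$ and the restriction $\varphi:B'_i\to B_i$ has the following property.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & arbitrary delays & bounded delays\\
\midrule
convergent rows & no condition & surjective\\
stationary rows & injective & bijective\\
\bottomrule
\end{tabular}
\end{center}
\end{definition}
These are analogues, for set systems, of the locally constrained graph homomorphisms surveyed in \cite{FK08}.

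The algorithm works on a sparse sequence of scales. Since $h(n)=o(n)$, we can choose integers $\ell_1:=4,\ell_2,\ell_3,\dots$ such that
\begin{equation}\label{eq:scales}
\ell_{j+1}\ge\ell_j^2,\qquad 2\ell_j\,h(2n)\le2^{-j}n\quad\text{for all }n\ge\ell_{j+1}.
\end{equation}
With bounded delays we also require $\ell_{j+1}\ge D(\ell_j)$. \emph{Epoch} $j$ is the set of times $E_j:=\ell_{j+1}..\ell_{j+2}$. For $p\in\N$, put $\eta_p:=1/p$ in the stationary models and $\eta_p:=\lambda/2$ in the convergent ones.

Let $z\in[0,1]^p$ and $j\ge p$, and fix a stream $\y^i$. A position $t$ \emph{matches} $z$ in epoch $j$ if
\[
\|A_{\ell_j}(\y^i,t)-z\|_p\le1/p .
\]
The point $z$ is \emph{seen} in epoch $j$ if, for some $n\in E_j$, at least $\eta_pn$ positions $t\le n$ match it. A set $Z\subseteq[0,1]^p$ \emph{covers} epoch $j$ if, for every $n\in E_j$, at most $\eta_pn$ positions $t\le n$ match no point of $Z$. Both properties depend only on the first $2\ell_{j+2}$ symbols of the stream.

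\begin{definition}[Candidates]\label{def:cand}
A \emph{candidate of level $p$} is a configuration $C'\in\HH$ with $V(C')\subseteq1..p$, together with points $z_e\in\{0,\frac1p,\dots,1\}^p$, $e\in V(C')$, such that
\begin{equation}\label{eq:sep}
\|z_e-z_{e'}\|_p\ge7/p\quad\text{whenever $e\neq e'$ lie in a common bag of $C'$.}
\end{equation}
It is \emph{confirmed} if the following hold in every stream $i$.
\begin{enumerate}
\item[(C1)] For all $e,e'\in B'_i$, not necessarily distinct, there are epochs $p\le j_1<j_2<\dots<j_{2p^8}$ such that $z_e$ is seen in $j_1,j_3,\dots$ and $z_{e'}$ is seen in $j_2,j_4,\dots$.
\item[(C2)] If the model has bounded delays, then $\{z_e:e\in B'_i\}$ covers some epoch $j\ge p$.
\end{enumerate}
\end{definition}

\begin{algorithm}[!ht]
\caption{Answering a task $(\HH,g)$ at time $n$}\label{alg}
\begin{algorithmic}[1]
\State {\bf INPUT}: the first $n$ symbols of $\y^1,\dots,\y^N$
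\State $J\gets$ the number of epochs $j$ with $2\ell_{j+2}\le n$
\For{$p=J,J-1,\dots,1$}
\If{some candidate of level $p$ is confirmed by the epochs $p..J$}
\State let $(C',z)$ be the first such candidate in a fixed order
\State {\bf OUTPUT} $g(C')$ and stop
\EndIf
\EndFor
\State {\bf OUTPUT} an arbitrary fixed answer
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Confirmed candidates are correct up to an admissible map]\label{prop:main}
Consider an instance with configuration $C\in\HH$ in any of the four models. Fix $p_0\in\N$ and $\epsilon>0$. Almost surely, the following hold for all large $p$.
\begin{enumerate}
\item[(i)] Some candidate of level $p$ is confirmed.
\item[(ii)] For every confirmed candidate $(C',z)$ of level $p$ there is an admissible map $\varphi$ from $C'$ to $C$ such that $\|z_e-v(\mu_{\varphi(e)})\|_{p_0}<\epsilon$ for all $e\in V(C')$.
\end{enumerate}
\end{proposition}

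\begin{theorem}[Characterization of the solvable tasks]\label{thm}
In each of the four models, the following are equivalent for every task $(\HH,g)$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg} is strongly consistent.
\item[(b)] Some algorithm is weakly consistent.
\item[(c)] $g(C')=g(C)$ whenever $C',C\in\HH$ and there is an admissible map from $C'$ to $C$.
\end{enumerate}
If (c) fails, then weak consistency is impossible even on the instances in which the rows are binary and mutually independent, $\tau_i(t)=t$, and every segment ending at time $n$ has length at least $\lambda n$.
\end{theorem}
In the stationary models Algorithm~\ref{alg} does not use $\lambda$, so knowledge of $\lambda$ makes no further task solvable. The theorem contains the impossibility of discriminating between stationary ergodic processes \cite{Ryabko10d}, because there is an admissible map from $(\{1\},\{2\})$ to $(\{1\},\{1\})$. For clustering it gives the following.

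\begin{corollary}[Online clustering]\label{cor:table}
The table shows when consistent clustering is possible. ``Yes'' means strong consistency for all values of the parameters. ``No'' means that even weak consistency is impossible, already for $N=3$, $m=2$ and bags of size at most two.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & \multicolumn{2}{c}{arbitrary delays} & \multicolumn{2}{c}{bounded delays}\\
known in advance & convergent & stationary & convergent & stationary\\
\midrule
$m$ & no & no & yes & yes\\
$m$ and $\sum_i|B_i|$ & no & yes & yes & yes\\
$m$ and every $|B_i|$ & no & yes & yes & yes\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

The online setting of \cite{KRMP16,KR19} also allows new streams to arrive. Suppose that there are infinitely many streams, with $m$ distinct bags among them. At each time finitely many are present, and the observed length of each stream tends to infinity at an arbitrary speed.

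\begin{corollary}[Arriving streams]\label{cor:arrive}
Consider stationary rows with arbitrary delays. Suppose that $m$ is known and that $|B_i|$ is announced when stream $i$ arrives. There is an algorithm such that, almost surely, for every $N$, its clustering of the first $N$ streams is correct from some time on.
\end{corollary}

Finally, neither the known bound $h$ nor the use of a single row for each regime of a stream can be dispensed with.

\begin{proposition}\label{prop:nec}
Consider stationary rows with arbitrary delays, $N=3$, $m=2$, and all bags known to have size three. No weakly consistent clustering algorithm exists after either of the following changes to the model.
\begin{enumerate}
\item[(i)] Condition \eqref{eq:S} is replaced by $\kappa_i(n)=o(n)$.
\item[(ii)] Every segment is read from its own stationary row, independent of all the others.
\end{enumerate}
\end{proposition}

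\section{Proofs}\label{sec:proofs}
We begin with two lemmas. The first uses only the convergence of frequencies, while the second uses stationarity. Together they give Proposition~\ref{prop:main}. We then prove the two lower bounds and deduce the remaining statements.

Call a position $t$ of stream $i$ \emph{clean} in epoch $j$ if $s_i$ is constant on $t..t+2\ell_j$. For $n\in E_j$ we have $2\ell_j\le n$, so at most $2\ell_j\kappa_i(2n)$ positions $t\le n$ are not clean. By \eqref{eq:S} and \eqref{eq:scales}, for all large $j$ and all $n\in E_j$,
\begin{equation}\label{eq:unclean}
|\{t\le n: t\text{ is not clean in epoch }j\}|\le2^{-j}n .
\end{equation}
If $t$ is clean and $p\le j$, then $p\le\ell_j$, and therefore
\begin{equation}\label{eq:clean}
\|A_{\ell_j}(\y^i,t)-A_{\ell_j}(\x^{i,s_i(t)},\tau_i(t))\|_p=0 .
\end{equation}
Distinct positions $t\le n$ with the same label correspond to distinct positions $\tau_i(t)\le n$ of that label's row. Thus a bound on the number of exceptional windows in each row gives a bound for the clean positions of the stream.

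\begin{lemma}\label{lem:conv}
In every model, almost surely, for all $i\in1..N$, $p\in\N$ and $\epsilon>0$,
\[
\lim_{j\to\infty}\ \max_{n\in E_j}\frac1n\big|\{t\le n:\|A_{\ell_j}(\y^i,t)-v(\mu_{s_i(t)})\|_p>\epsilon\}\big|=0 .
\]
\end{lemma}
\begin{proof}
Let $\x$ be a convergent row for $\mu$. Fix $q$, and put $\Delta_\ell(t):=|A_\ell(\x,t)_q-\E_\mu f_q|$. By \eqref{eq:unclean}, \eqref{eq:clean} and Markov's inequality, it suffices to show that $\max_{n\in E_j}n^{-1}\sum_{t\le n}\Delta_{\ell_j}(t)\to0$ almost surely.

Fix $w\in\N$. We have
\[
\frac1\ell\sum_{u=0}^{\ell-1}A_w(\x,t+u)=\frac1w\sum_{u=0}^{w-1}A_\ell(\x,t+u),
\]
and by \eqref{eq:shift} the right side is within $w/\ell$ of $A_\ell(\x,t)$ in each coordinate. Hence, for $n\ge\ell$,
\[
\frac1n\sum_{t\le n}\Delta_\ell(t)\le\frac w\ell+\frac1n\sum_{t\le2n}\Delta_w(t).
\]
As a function of $(x_t,x_{t+1},\dots)$, the quantity $\Delta_w(t)$ is a finite linear combination of $f_1,f_2,\dots$. So the last term converges almost surely to $2\E_\mu\Delta_w(1)$ as $n\to\infty$. This limit tends to $0$ as $w\to\infty$, because $\mu$ is ergodic.
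\end{proof}

For a row $\x$ put $M_j(\x):=A_{\ell_{j+3}}(\x,1)$. Call an epoch $j\ge p$ \emph{$p$-bad} for $\x$ if, for some $n\in E_j$, more than $n/p^2$ positions $t\le n$ satisfy $\|A_{\ell_j}(\x,t)-M_j(\x)\|_p>2/p$.

\begin{lemma}\label{lem:stat}
Let $\x$ be a stationary row. Almost surely, the following hold for all large $p$.
\begin{enumerate}
\item[(i)] At most $p^7$ epochs are $p$-bad for $\x$.
\item[(ii)] For every $q\le p$ and $r\in0..p-1$, the sequence $(M_j(\x)_q)_{j\in\N}$ makes at most $p^5$ upcrossings of $[r/p,(r+1)/p]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $W_j(t):=A_{\ell_j}(\x,t)-A_{\ell_{j+3}}(\x,t)$. We first show that, for every $q$,
\begin{equation}\label{eq:square}
\sum_{j\in\N}\E\,(W_j(1)_q)^2\le60 .
\end{equation}
Let $\sigma$ be the spectral measure on $[-\pi,\pi]$ of the uncentred stationary sequence $(f_q(x_t,x_{t+1},\dots))_t$. Its total mass is at most $1$. With $\chi_\ell(\theta):=\ell^{-1}\sum_{u=0}^{\ell-1}\exp(\mathrm iu\theta)$, the left side of \eqref{eq:square} equals
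\[
\int\sum_j|\chi_{\ell_j}(\theta)-\chi_{\ell_{j+3}}(\theta)|^2\,d\sigma(\theta).
\]
The integrand vanishes at $\theta=0$. For $\theta\ne0$ we have $|1-\chi_\ell(\theta)|\le\ell|\theta|$ and $|\chi_\ell(\theta)|\le\min\{1,\pi/(\ell|\theta|)\}$. Since $\ell_{j+1}\ge4\ell_j$, the terms with $\ell_{j+3}|\theta|\le1$ add up to at most $4\cdot\frac{16}{15}$, and those with $\ell_j|\theta|\ge1$ add up to at most $4\pi^2\cdot\frac{16}{15}$. At most three terms remain, and each is at most $4$. This proves \eqref{eq:square}.

For $j\ge p$ and $t\le\ell_{j+2}$, inequality \eqref{eq:shift} gives
\[
\|A_{\ell_{j+3}}(\x,t)-M_j(\x)\|_p\le\ell_{j+2}/\ell_{j+3}\le1/p .
\]
So if epoch $j$ is $p$-bad, then some initial average of the stationary sequence $\xi_t:=\mathbb I\{\|W_j(t)\|_p>1/p\}$ exceeds $p^{-2}$. The maximal inequality and Markov's inequality yield
\[
\Pr(j\text{ is $p$-bad})\le p^2\,\E\xi_1\le p^4\sum_{q\le p}\E\,(W_j(1)_q)^2 .
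\]
By \eqref{eq:square}, the expected number of $p$-bad epochs is at most $60p^5$. Hence (i) fails for a given $p$ with probability at most $60p^{-2}$.

By Bishop's inequality, each of the $p^2$ upcrossing counts in (ii) has expectation at most $p$. Hence (ii) fails for a given $p$ with probability at most $p^{-2}$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Increasing $p_0$ and decreasing $\epsilon$ if necessary, assume that
\begin{equation}\label{eq:gap}
\|v(\mu_a)-v(\mu_b)\|_{p_0}\ge2\epsilon\quad\text{for all distinct }a,b\in V(C).
\end{equation}
Fix an outcome for which the frequencies of all rows converge and the conclusion of Lemma~\ref{lem:conv} holds. In the stationary models, require also the conclusion of Lemma~\ref{lem:stat} for every row. In what follows, ``$p$ large'' may depend on this outcome and on the instance, but not on the candidate. In particular, we take $p\ge p_0$, $1/p<\epsilon/2$ and $\eta_p\le\lambda/2$.

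\medskip\noindent\emph{Step 1: the true configuration is confirmed.}
Obtain $z_a$ by rounding the first $p$ coordinates of $v(\mu_a)$ to the nearest multiples of $1/p$. By \eqref{eq:gap}, $(C,z)$ is a candidate for large $p$. Fix such a $p$ and apply Lemma~\ref{lem:conv} with accuracy $1/(2p)$. The fraction of positions $t\le n$ that do not match $z_{s_i(t)}$ tends to $0$ as $j\to\infty$, uniformly in $n\in E_j$. So $\{z_a:a\in B_i\}$ covers all late epochs of stream $i$. By \eqref{eq:R}, each of these points is also seen in infinitely many epochs. This gives (C1) and (C2), and proves (i).

\medskip
Now let $(C',z)$ be any confirmed candidate of large level $p$.

\medskip\noindent\emph{Step 2: construction of $\varphi$.}
We claim that for all $i$ and $e\in B'_i$ there is $a\in B_i$ with
\begin{equation}\label{eq:near}
\|z_e-v(\mu_a)\|_{p_0}<\epsilon .
\end{equation}
By \eqref{eq:gap}, at most one $a\in V(C)$ satisfies \eqref{eq:near} for a given $e$. The claim therefore defines a map $\varphi(e):=a$, independent of $i$, with $\varphi(B'_i)\subseteq B_i$.

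Consider first the convergent models. By (C1), there are $j\ge p$ and $n\in E_j$ such that at least $\lambda n/2$ positions $t\le n$ match $z_e$. By Lemma~\ref{lem:conv}, for large $p$ one of them satisfies $\|A_{\ell_j}(\y^i,t)-v(\mu_{s_i(t)})\|_{p_0}\le\epsilon/2$. Then \eqref{eq:near} holds with $a=s_i(t)$.

Consider next the stationary models, and put $k:=|B_i|$. Call an epoch $j\ge p$ \emph{good} if it is not $p$-bad for any row of stream $i$. By Lemma~\ref{lem:stat}(i), at most $kp^7$ epochs $j\ge p$ are not good. Suppose that $z_e$ is seen in a good epoch $j$, so that for some $n\in E_j$ at least $n/p$ positions $t\le n$ match it. At most $2^{-p}n$ of them are not clean. By \eqref{eq:clean}, at most $kn/p^2$ of the clean ones satisfy $\|A_{\ell_j}(\y^i,t)-M_j(\x^{i,s_i(t)})\|_p>2/p$. For large $p$ we have $2^{-p}+k/p^2<1/p$, so there is $a\in B_i$ with
\begin{equation}\label{eq:anchor}
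\|z_e-M_j(\x^{i,a})\|_p\le3/p .
\end{equation}
Since $j\ge p$ and $M_j(\x^{i,a})\to v(\mu_a)$ in every coordinate, \eqref{eq:anchor} implies \eqref{eq:near} for large $p$. By (C1), $z_e$ is seen in at least $p^8>kp^7$ epochs, hence in a good one. This proves the claim. By uniqueness in \eqref{eq:near}, it also shows that \eqref{eq:anchor} holds with $a=\varphi(e)$ in \emph{every} good epoch in which $z_e$ is seen.

\medskip\noindent\emph{Step 3: stationarity makes $\varphi$ injective on each bag.}
Suppose that $e\ne e'$ lie in $B'_i$ and that $\varphi(e)=\varphi(e')=a$. By \eqref{eq:sep}, after exchanging $e$ and $e'$ if necessary, there is $q\le p$ with $(z_{e'})_q\ge(z_e)_q+7/p$. Put $r:=p(z_e)_q+3$, an integer in $0..p-1$. Among the $p^8$ pairs $(j_{2u-1},j_{2u})$ provided by (C1), at least $p^8-kp^7$ consist of two good epochs. For each such pair, \eqref{eq:anchor} gives
\[
M_{j_{2u-1}}(\x^{i,a})_q\le\frac rp,\qquad M_{j_{2u}}(\x^{i,a})_q\ge\frac{r+1}p .
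\]
For large $p$ this amounts to more than $p^5$ upcrossings, contradicting Lemma~\ref{lem:stat}(ii).

\medskip\noindent\emph{Step 4: bounded delays make $\varphi$ surjective on each bag.}
Let $a\in B_i$, and let $j\ge p$ be the epoch given by (C2). Since $\ell_{j+2}\ge D(\ell_{j+1})$, condition \eqref{eq:D} provides $n\in E_j$ such that at least $\lambda n$ positions $t\le n$ have label $a$. At most $\lambda n/2$ of them match no $z_e$ with $e\in B'_i$. By Lemma~\ref{lem:conv}, for large $p$ fewer than $\lambda n/2$ of them satisfy $\|A_{\ell_j}(\y^i,t)-v(\mu_a)\|_{p_0}>\epsilon/2$. Any remaining position gives \eqref{eq:near} for some $e\in B'_i$, so that $\varphi(e)=a$.
\end{proof}

We turn to the lower bounds, in which all rows are binary and mutually independent and $\tau_i(t)=t$. Fix an integer $R\ge2$ with $1-1/R\ge\lambda$. Divide $\N$ into the \emph{blocks} $\{1\}$ and $R^{u-1}+1..R^u$, $u\in\N$. A \emph{block schedule} is one that is constant on each block. Under such a schedule, a segment ending at time $n$ has length at least $\lambda n$, and there are $O(\log n)$ change points up to time $n$, so \eqref{eq:S} holds. Condition \eqref{eq:R} holds if each label of the bag occupies infinitely many blocks. Condition \eqref{eq:D} holds if each label returns within a bounded number of blocks, because $D(n)/n\to\infty$.

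Given a configuration $C'$, we write $s'_i$ for a fixed block schedule that runs cyclically through $B'_i$. It satisfies \eqref{eq:S}--\eqref{eq:D}. If $\varphi(B'_i)=B_i$, then so does $\varphi\circ s'_i$, as a schedule for $B_i$.

\begin{lemma}\label{lem:lowstat}
In the stationary models, if condition (c) of Theorem~\ref{thm} fails, then no algorithm is weakly consistent.
\end{lemma}
\begin{proof}
Let $\varphi$ be admissible from $C'$ to $C$ with $g(C')\ne g(C)$, and suppose that a weakly consistent algorithm is given. With arbitrary delays, let $\Sigma$ be the set of all tuples $(s_i)_{i\le N}$ of block schedules $s_i:\N\to B_i$, with the product topology. With bounded delays, let $\Sigma$ consist of the single tuple $(\varphi\circ s'_i)_{i\le N}$. The space
\[
\Omega:=\St^{V(C)}\times\Sigma
\]
is compact and metrizable. A point $\omega=((\mu_a),(s_i))$ defines streams through independent rows $\x^{i,a}\sim\mu_a$, whether or not the $\mu_a$ are ergodic. Call $\omega$ \emph{valid} if the $\mu_a$ are ergodic and distinct, and each $a\in B_i$ occupies infinitely many blocks of $s_i$. Valid points define instances of the model with configuration $C$. By Proposition~\ref{prop:baire}, they form a dense $G_\delta$ subset of $\Omega$.

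Let $\psi_n(\omega)$ be the probability that the algorithm outputs $g(C')$ at time $n$. This is continuous in $\omega$, since it depends on the schedules only up to time $n$ and is a polynomial in the $n$-dimensional marginals of the $\mu_a$. Put $c:=|V(C')|^{-\sum_i|B'_i|}$. We show that, for every $n_0$, the open set
\[
U_{n_0}:=\{\omega:\psi_n(\omega)>c/2\text{ for some }n\ge n_0\}
\]
is dense. Baire's theorem then gives a valid point that lies in every $U_{n_0}$. On that instance the probability of error exceeds $c/2$ infinitely often, which is a contradiction.

Take a non-empty basic open set. It requires each $\mu_a$ to lie in a convex open set $O_a$, and it prescribes the schedules up to the end $t_0$ of some block. Choose distinct positive Markov distributions $\nu_e\in O_{\varphi(e)}$, $e\in V(C')$. Let $P'$ be the law of the streams in the instance with configuration $C'$, distributions $\nu_e$ and schedules $s'_i$.

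We now define a point $\omega$ of the open set. Let $\mu_a$ be the uniform mixture of the $\nu_e$ with $\varphi(e)=a$, or any element of $O_a$ if there is no such $e$. Let $s_i$ be as prescribed up to $t_0$, and equal to $\varphi\circ s'_i$ afterwards. Generate each row whose distribution is a mixture by first drawing its component. Let $F$ be the event that, for all $i$ and $e\in B'_i$, the row $\x^{i,\varphi(e)}$ draws $\nu_e$. Because $\varphi$ is injective on each bag, these requirements concern distinct rows, and so $P_\omega(F)\ge c$. Given $F$, the symbols of the streams after time $t_0$ have the same joint law as under $P'$.

The time reversal of a positive Markov distribution is positive Markov, and the rows are independent. Hence there is $\gamma>0$, independent of $n$, with the following property: under $P'$, given the symbols at times $t_0+1..n$, every value of the symbols at times $1..t_0$ has conditional probability at least $\gamma$. Let $K$ be any set of values of the data up to time $n$. Let $K^*$ be the event that the symbols at times $t_0+1..n$ agree with those of some element of $K$. Then
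\begin{equation}\label{eq:dom}
P_\omega(K\mid F)\le P_\omega(K^*\mid F)=P'(K^*)\le P'(K)/\gamma .
\end{equation}
Take for $K$ the set on which the output at time $n$ differs from $g(C')$. Consistency gives $P'(K)\to0$. Therefore $\liminf_n\psi_n(\omega)\ge c$, and $\omega\in U_{n_0}$.
\end{proof}

\begin{lemma}\label{lem:lowconv}
In the convergent models, if condition (c) of Theorem~\ref{thm} fails, then no algorithm is weakly consistent.
\end{lemma}
\begin{proof}
Let $\varphi$ be admissible from $C'$ to $C$ with $g(C')\ne g(C)$, and suppose that a weakly consistent algorithm is given. Choose distinct numbers $\theta_a\in(0,1)$, $a\in V(C)$. For each $r\in\N$ choose distinct numbers $\theta^{(r)}_e\in(0,1)$, $e\in V(C')$, with $|\theta_e^{(r)}-\theta_{\varphi(e)}|\le1/r$. All the symbols $y^i_t$ will be independent bits. We define their means $b_i(t)$ and the schedules $s_i(t)$ in stages, each consisting of finitely many blocks.

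With arbitrary delays, stage $r$ begins with $\max_i|B_i|$ blocks in which each $s_i$ visits all of $B_i$ and $b_i(t)=\theta_{s_i(t)}$. With bounded delays this part is omitted. Now consider continuing forever with
\[
s_i(t)=\varphi(s'_i(t)),\qquad b_i(t)=\theta^{(r)}_{s'_i(t)} .
\]
The resulting streams are those of an instance with configuration $C'$ and schedules $s'_i$. Its row $\x^{i,e}$ consists of independent bits, all but finitely many of which have mean $\theta_e^{(r)}$, so it is a convergent row. By consistency, there is a time $n_r$, later than all times defined so far, at which the output is $g(C')$ with probability at least $1/2$. Follow this continuation to the end of the block containing $n_r$, and end stage $r$ there.

After all the stages, let $\x^{i,a}$ consist of independent bits with mean $b_i(t)$ if $s_i(t)=a$, and mean $\theta_a$ otherwise. These means tend to $\theta_a$. By the strong law for bounded finitely dependent variables, $\x^{i,a}$ is a convergent row for the i.i.d.\ Bernoulli$(\theta_a)$ distribution. With arbitrary delays, every label of $B_i$ is visited in every stage. With bounded delays, $s_i=\varphi\circ s'_i$ throughout and $\varphi(B'_i)=B_i$. In both cases we have an instance with configuration $C$, on which the algorithm errs with probability at least $1/2$ at every time $n_r$.
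\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Clearly (a) implies (b). Lemmas~\ref{lem:lowstat} and~\ref{lem:lowconv} show that (b) implies (c), and they use only instances of the restricted kind named in the theorem. Assume (c). A confirmation involves finitely many epochs, so by Proposition~\ref{prop:main}(i) the level selected by Algorithm~\ref{alg} tends to infinity almost surely. By Proposition~\ref{prop:main}(ii), from some time on there is an admissible map from the selected configuration $C'$ to $C$. The output is then $g(C')=g(C)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:table}]
Suppose that $\varphi(B'_i)=B_i$ for all $i$. Then $B'_i=B'_{i'}$ implies $B_i=B_{i'}$, so $\G(C')$ refines $\G(C)$. If both partitions have $m$ classes, they are equal. This gives the entries for bounded delays.

With stationary rows and arbitrary delays, an admissible map is injective on each bag, so $|B'_i|\le|B_i|$. If the two sums of sizes agree, then the map is onto each bag, and the same argument applies.

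For the negative entries in the first row, take
\[
C'=(\{2\},\{1\},\{1\}),\qquad C=(\{1,2\},\{1,2\},\{1\}),
\]
with the identity map, which is injective. For the remaining negative entries, take
\[
C'=(\{1,2\},\{1,4\},\{1,4\}),\qquad C=(\{1,2\},\{1,2\},\{1,3\}),
\]
with $\varphi(1)=\varphi(4)=1$ and $\varphi(2)=2$. In both examples $\G(C')=\{\{1\},\{2,3\}\}$, whereas $\G(C)=\{\{1,2\},\{3\}\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:arrive}]
Run Algorithm~\ref{alg} on each stream $i$ separately, with $N=1$ and with $\HH$ consisting of the single bag $1..|B_i|$. Let $Z_i\subset[0,1]^\N$ be the set of points of the selected candidate, padded with zeros. If no candidate is selected, put $Z_i:=\{0\}$. Let $\delta\le1$ be the Hausdorff distance induced by the metric $\sum_q2^{-q}|z_q-z'_q|$. Here an admissible map is a bijection onto $B_i$. So Proposition~\ref{prop:main} gives, almost surely for every $i$,
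\[
\delta\big(Z_i,\{v(\mu_a):a\in B_i\}\big)\to0 .
\]
We now discount late arrivals, an idea taken from \cite{KRMP16}. Among the streams present, choose centres $i_1<\dots<i_m$ that maximize
\[
2^{-i_m}\min_{u\ne u'}\delta(Z_{i_u},Z_{i_{u'}}),
\]
and assign every stream to its nearest centre. (The case $m=1$ is trivial.) Any fixed $m$ streams with distinct bags show that the maximum is eventually bounded away from $0$. Hence $i_m$ stays bounded, and the centres eventually have pairwise distinct bags. Each fixed stream is then eventually assigned to the centre that has its bag.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
In both parts let $C:=(\{1,2,3\},\{1,2,3\},\{1,2,4\})$, and suppose that a weakly consistent algorithm is given.

(i) Let $C':=(\{1,2,3\},\{1,2,5\},\{1,2,5\})$, so that $\G(C')\ne\G(C)$. Let $\mu_1,\dots,\mu_4$ be i.i.d.\ Bernoulli distributions with distinct parameters $\theta_1,\dots,\theta_4\in(0,1)$. For $w\ge3$, consider independent bits whose means alternate between $\theta_1$ and $\theta_2$ in runs of length $w$. Shifting them by a uniformly random phase in $0..2w-1$ gives a stationary ergodic distribution $\nu_w$. Its covariance at lag one is positive, so it differs from $\mu_1,\dots,\mu_4$.

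Construct schedules for $C$ in stages, as in Lemma~\ref{lem:lowconv}. Stage $r$ starts with three blocks that visit the whole of each bag. It then follows $s'_i$, except that the blocks with label $5$ are filled by alternating the labels $1$ and $2$ in runs of length $w:=r+2$, with phase $0$.

Compare this continuation, extended forever, with the instance that has configuration $C'$, schedules $s'_i$ and $\mu_5=\nu_w$. In that instance both rows with label $5$ have phase $0$ with probability $(2w)^{-2}$. Given this event, the two laws differ only in the means of finitely many independent bits, and all these means lie in $(0,1)$. So the law of the continuation has a bounded density with respect to the law of that instance. Consequently, at some later time $n_r$ the output is $\G(C')$ with probability at least $1/2$. End the stage with the block containing $n_r$.

The final schedules satisfy \eqref{eq:R}. Apart from the $O(\log n)$ change points at the ends of blocks, those in stage $r$ are at least $r+2$ apart. Hence $\kappa_i(n)=o(n)$, and the algorithm fails on this instance.

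(ii) Let $C':=(\{5,6,3\},\{5,6,2\},\{5,6,2\})$, so that again $\G(C')\ne\G(C)$. We follow the proof of Lemma~\ref{lem:lowstat}, with $\Sigma$ the set of tuples of block schedules in which consecutive blocks have different labels. Each block is now drawn independently. The valid points still form a dense $G_\delta$ set, and $\psi_n$ is still continuous. It therefore suffices to find, in each basic open set, a point at which $\psi_n\to1$.

Choose distinct positive Markov distributions $\mu_5,\mu_6\in O_1$ and $\mu_a\in O_a$ for $a=2,3,4$. Put $\mu_1:=(\mu_5+\mu_6)/2$. After the prescribed time $t_0$, let the first stream alternate between the labels $1$ and $3$, and the other two between $1$ and $2$. Each block with label $1$ independently draws the component $\mu_5$ or $\mu_6$. Almost surely, both are drawn infinitely often in every stream.

Given these draws, the symbols after $t_0$ are distributed as in an instance with configuration $C'$ in which every block is a segment. In that instance the first $t_0$ symbols are independent of the rest and have full support. So, as in \eqref{eq:dom}, the conditional probability of the output $\G(C')$ tends to $1$. Dominated convergence gives $\psi_n\to1$.
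\end{proof}

\section{Conclusion}
We have characterized what can be learned online about the bags of piecewise stationary processes. There are three ways to mislead an algorithm. A regime can hide, a regime can pass for several within one stream, and a regime shared by several streams can pass for different ones. A bound on the delays rules out the first, and stationarity rules out the second. The third is always present. Theorem~\ref{thm} says that there are no other obstructions.

\paragraph{Necessity of the conditions.}
Corollary~\ref{cor:table} shows that the information which suffices in \cite{KR19} does not suffice online, and that an upper bound on the sizes of the bags cannot replace the sizes themselves. By the same corollary and Proposition~\ref{prop:nec}, the positive result for arbitrary delays needs stationarity, a known bound $h$, and rows that persist from one visit of a regime to the next. The number of clusters can be traded for the total number $|V(C)|$ of regimes. Indeed, a map that is onto every bag is onto $V(C)$, so it is an isomorphism of configurations when $|V(C')|=|V(C)|$.

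\paragraph{Extensions and generalizations.}
The probability-one event in the proof of Proposition~\ref{prop:main} can be chosen to depend only on the rows. The positive results therefore hold for schedules and clocks chosen by an adversary who sees all the rows in advance, provided that they satisfy the conditions of the model. We have not characterized the solvable tasks in the two modified models of Proposition~\ref{prop:nec}, and we have not treated infinite bags.

\paragraph{Finite-time guarantees.}
Since a regime may first appear after any given time, no uniform finite-time guarantee is possible. At time $n$, Algorithm~\ref{alg} uses $O(\log\log n)$ epochs. For fixed $N$ it thus examines $n^{o(1)}$ candidates and performs $n^{1+o(1)}$ operations, given the scales $\ell_j$ and unit-cost access to the $f_q$, $\HH$ and $g$. However, it needs an extremely long time to confirm anything, and it serves here only to establish what is possible. Finding a practical procedure with the same guarantees remains open.

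\end{document}
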